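# Error bounds for generative Bayesian optimization: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Bayesian optimization trains a normalized density directly on utility values. Its main guarantee, due to Oliveira, Steinberg and Bonilla, bounds the error of the learned log-density by a kernel confidence width. We show that this theorem is false as stated: on a two-point domain satisfying all its assumptions, it fails with probability one. We then give a short, self-contained proof of a corrected theorem, which covers every model in the class and has one additional residual term. The residual vanishes when a scalar offset is trained with the model. For constant regularization and the normalized target used in the original proof, this recovers the original inequality with identical constants. The proof uses two first-order convexity inequalities and one Gaussian integral. It needs no Hessians, auxiliary nonparametric estimators or finite-rank limits.

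## 1 Introduction

Bayesian optimization (BO) usually selects queries with the help of a surrogate for the objective. Oliveira, Steinberg and Bonilla (2026), henceforth OSB, instead fit a generative model to observed utilities and sample queries from it. Their Theorem 1 asserts that the fitted log-density obeys an anytime error bound of the kind known for kernel regression, even when the model is nonlinear in its parameters.

Their argument first derives a two-sided loss inequality from a Hessian bound and two Taylor expansions. It uses this to control the minimizer over a reproducing kernel Hilbert space (RKHS), normalizes that minimizer, and finally identifies the result with the trained model. The last step is incorrect, because minimization and normalization do not commute. The conclusion also fails (Proposition 1). **We therefore do not prove the theorem as printed, and no proof of it exists.**

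We prove the same inequality after three adjustments:

1. A scalar offset is trained with the model. Without it, an explicit residual is added to the confidence radius.
2. The target is defined by normalizing the unconstrained target. OSB's proof uses this identity, although their definitions do not imply it.
3. If the regularization factor increases, its initial value is used inside the log-determinant.

Section 6 gives an example explaining each adjustment. The full proof, including the concentration inequality that OSB cite, is in Appendix A. It uses none of their lemmas.

## 2 Background

Let $q_\theta=e^{g_\theta}$, $\theta\in\Theta$, be probability densities with respect to a measure $\mu$ on $\mathcal X$. Let $\mathcal H$ be an RKHS on $\mathcal X$ with measurable kernel $k$ and feature map $\phi(x)=k(\cdot,x)$. Write $\iota$ for the constant function $1$, $\|h\|_A^2=\langle h,Ah\rangle$, and $\mathcal C=\{g\in\mathcal H:\int e^g\,d\mu=1\}$. The training loss is

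$$L_n(g)=R_n(g)+\sum_{i=1}^n w_i\,\ell(\langle m_i,g\rangle,z_i).$$

The observation vectors $m_i\in\mathcal H$ and weights $w_i$ are predictable for a filtration $(\mathfrak F_i)$, and the labels $z_i$ are adapted. Typical choices are $m_i=\phi(x_i)$ and, for preferences, $m_i=\phi(x_{i,1})-\phi(x_{i,2})$. Let $\tilde g_*\in\mathcal H$ minimize the population loss $L_*$. For pointwise observations, $L_*(g)=\int\mathbb E[\ell(g(x),z)\mid x]\,d\mu(x)$.

**Assumptions.**

- **A1 (RKHS).** The kernel is bounded, and $\mathcal H$ contains $\iota$ and every $g_\theta$.
- **A2 (Regularization).** $R_n$ is differentiable and $\lambda_n$-strongly convex, for a sequence of numbers $0<\lambda_1\le\lambda_2\le\cdots$.
- **A3 (Loss).** Each $\ell(\cdot,z)$ is differentiable and $\alpha$-strongly convex. The derivative $\xi_i=\partial_1\ell(\langle m_i,\tilde g_*\rangle,z_i)$ is conditionally $\sigma^2$-sub-Gaussian, with $\sigma>0$.
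- **A4 (Weights).** There are constants with $0<b\le w_i\le\bar b$.
- **A5 (Density).** The models $g_\theta$ are dense in $\mathcal C$.

OSB additionally require second derivatives, smoothness, a predictable regularizer and at most polylogarithmic growth of $\lambda_n$. Our proof does not need these conditions. Our counterexamples satisfy them.

**Confidence widths.** Put $\kappa=\alpha b$ and $K_n=[\langle m_i,m_j\rangle]_{i,j\le n}$. For a target density $q_*=e^{g_*}$, define

$$H_n=\lambda_nI+\kappa\sum_{i=1}^n m_i\otimes m_i,\qquad v_n(q)=\mathbb E_{x\sim q}\|\phi(x)\|_{H_n^{-1}},$$

$$W_n(m,q)=\|m\|_{H_n^{-1}}+2\,|\langle m,\iota\rangle|\;v_n\!\left(\frac{q_*+q}{2}\right),$$

$$\beta_n(\delta;\lambda)=\frac{\|\nabla R_n(\tilde g_*)\|}{\sqrt{\lambda_n}}+\sigma\bar b\sqrt{\frac2\kappa\log\frac{\det(I+\kappa\lambda^{-1}K_n)^{1/2}}{\delta}}.$$

**The original statement.** OSB take $g_*\in\arg\min_{\mathcal C}L_*$ and

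$$\theta_n\in\arg\min_{\theta\in\Theta}L_n(g_\theta).\tag{1}$$

Their Theorem 1 claims that, for each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$|\langle m,g_*-g_{\theta_n}\rangle|\le\beta_n(\delta;\lambda_n)\,W_n(m,q_{\theta_n})\qquad\text{for all }n\ge1,\ m\in\mathcal H.\tag{2}$$

## 3 Training with a free offset

Assumption A3 centers the gradient noise at $\tilde g_*$, which need not be normalized. A normalized model may then be forced to miss $\tilde g_*$, and the way it distributes this error depends on where the data were collected. A free offset removes the conflict:

$$(\hat\theta_n,\hat c_n)\in\arg\min_{\theta\in\Theta,\ c\in\mathbb R}L_n(g_\theta+c\iota).\tag{3}$$

Queries are still drawn from the normalized density $q_{\hat\theta_n}$. Like OSB, we assume that a minimizer exists whenever we refer to it. The matching target, which we use from now on, is

$$g_*=\tilde g_*-\Big(\log\int e^{\tilde g_*}d\mu\Big)\iota.\tag{4}$$

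To treat (1), (3) and inexact training together, define the residual

$$r_n(\theta)=\inf_{c\in\mathbb R}\|\nabla L_n(g_\theta+c\iota)\|_{H_n^{-1}}.$$

This quantity does not involve the unknown target.

## 4 Theoretical analysis

We first state a deterministic bound, valid for every realization of the data. Proofs for this section are in Appendix A.

**Lemma 1.** *Under A1–A4, for all $n\ge1$, $\theta\in\Theta$ and $m\in\mathcal H$,*

$$|\langle m,g_*-g_\theta\rangle|\le\big(\|\nabla L_n(\tilde g_*)\|_{H_n^{-1}}+r_n(\theta)\big)\,W_n(m,q_\theta).$$

Probability is needed only to control the gradient at the fixed function $\tilde g_*$.

**Theorem 1.** *Assume A1–A4, and fix $\delta\in(0,1)$ and $\lambda>0$. With probability at least $1-\delta$, simultaneously for all $n$ with $\lambda_n\ge\lambda$, all $\theta\in\Theta$ and all $m\in\mathcal H$,*

$$|\langle m,g_*-g_\theta\rangle|\le\big(\beta_n(\delta;\lambda)+r_n(\theta)\big)\,W_n(m,q_\theta).\tag{5}$$

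*If A5 also holds, then $r_n(\hat\theta_n)=0$, and therefore*

$$|\langle m,g_*-g_{\hat\theta_n}\rangle|\le\beta_n(\delta;\lambda)\left(\|m\|_{H_n^{-1}}+2\,|\langle m,\iota\rangle|\;v_n\!\left(\frac{q_*+q_{\hat\theta_n}}2\right)\right).\tag{6}$$

For constant regularization $\lambda_n\equiv\lambda$, inequality (6) is (2) with $\hat\theta_n$ in place of $\theta_n$. The original estimator also has zero residual whenever $g_{\theta_n}$ is the normalized RKHS minimizer of $L_n$, as OSB's proof asserts. Theorem 1 thus gives their exact statement whenever that identification and (4) hold and the regularization is constant.

**Remark 1 (Increasing regularization).** The choice $\lambda=\lambda_1$ covers all rounds. On a finite domain, $K_n$ has rank at most $|\mathcal X|$, so this adds at most $|\mathcal X|\log(\lambda_n/\lambda_1)$ to the log-determinant in (2). For polylogarithmic schedules the addition is $O(|\mathcal X|\log\log n)$. Alternatively, $\lambda=\lambda_n$ gives the original radius at any one prescribed round. A union bound then gives the radius $\beta_n(\delta/(n(n+1));\lambda_n)$ for all rounds.

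**The original estimator.** Two guarantees remain available without the offset.

**Corollary 1.** *Assume A1–A5, and let $\theta_n$ solve (1). With probability at least $1-\delta$, the following hold for all $n\ge1$ and $m\in\mathcal H$.*

*(a) With $\nu_n=\langle\nabla L_n(g_{\theta_n}),\iota\rangle$,*

$$|\langle m,g_*-g_{\theta_n}\rangle|\le\big(\beta_n(\delta;\lambda_1)+|\nu_n|\,v_n(q_{\theta_n})\big)\,W_n(m,q_{\theta_n}).$$

*(b) If $\tilde g_*\in\mathcal C$, then $|\langle m,g_*-g_{\theta_n}\rangle|\le2\beta_n(\delta;\lambda_1)\|m\|_{H_n^{-1}}$.*

Here $\nu_n$ is the slope of the loss along the constant direction, which normalization forbids. The proofs use $\tilde g_*$ only through A3. For preference observations, $\langle m_i,\iota\rangle=0$, so $\tilde g_*$ may be replaced by $g_*$ in A3 and in $\beta_n$, and part (b) applies.

## 5 Related work

**Nonlinear models in an RKHS.** The setting and the form of the bound are OSB's. Our normalization step is a pointwise form of their Jensen argument. The closest later results are Oliveira (2026a, Theorem 1) and Oliveira (2026b, Theorem 4.3). Both have radius $2\beta_n$ and assume that the gradient noise is centered at a member of the model class. They therefore do not cover a normalized model with an unnormalized $\tilde g_*$. Corollary 1(b) is their argument adapted to the present setting. Controlling estimation error by monotonicity of the gradient is standard for generalized linear bandits (Filippi et al., 2010).

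**Self-normalized concentration.** Lemma 2 in the appendix is due to Abbasi-Yadkori (2012). We prove it by the method of mixtures (de la Peña et al., 2009; Abbasi-Yadkori et al., 2011). Other Hilbert-space treatments mix over a Gaussian process (Chowdhury and Gopalan, 2017) or take finite-dimensional limits (Whitehouse et al., 2023; Oliveira, 2026b). We use predictable coordinates, an idea related to the predictable subspaces of Akhavan et al. (2025).

**Changing regularization.** Durand et al. (2018) study adaptive regularization, and Oliveira (2026a,b) already uses a fixed lower bound on $\lambda_n$ in the determinant. Wu (2026) shows that changing the mixing distribution over time invalidates an anytime bound for discounted least squares. Proposition 2 exhibits the same obstruction here.

**Free normalizing constants.** Learning an additive constant in a log-density is familiar from noise-contrastive estimation (Gutmann and Hyvärinen, 2012) and the Poisson transform (Barthelmé and Chopin, 2015). Equation (3) borrows this device.

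## 6 Counterexamples

Take $\mathcal X=\{1,2\}$ with counting measure and $k(x,x')=\mathbb I[x=x']$, so that $\mathcal H=\mathbb R^2$. Set

$$q_\theta=\frac{(e^\theta,\,1)}{1+e^\theta}\quad(\theta\in\mathbb R),\qquad \ell(s,z)=\tfrac12(s-z)^2,\qquad R_n(g)=\tfrac{\lambda_n}2\|g\|^2,$$

with $w_i=1$ and $m_i=\phi(x_i)$. The labels are independent and uniform on $\{-\sigma,\sigma\}$. This corresponds to the mean utility for a noisy objective $f\equiv0$.

The model class equals $\mathcal C$, and $L_*(g)=\frac12\|g\|^2+\sigma^2$, so $\tilde g_*=0$. All of OSB's assumptions hold, with $\alpha=b=\bar b=1$, for any bounded non-decreasing positive sequence $\lambda_n$.

On $\mathcal C$ we have $g(1)+g(2)\le-2\log2$. Hence $\|g\|^2\ge2\log^22$, with equality only at the uniform density. OSB's target and (4) therefore agree, and both are uniform.

Let $N_x$ count the visits to $x$ up to round $n$, and put $A_x=\lambda_n+N_x$ and $y_x=A_x^{-1}\sum_{i\le n:\,x_i=x}z_i$. Then $|y_x|\le\sigma$, $H_n=\operatorname{diag}(A_1,A_2)$, and

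$$L_n(g)=\tfrac12\sum_xA_x\,(g(x)-y_x)^2+\text{const}.$$

For $m=(1,-1)$ we have $\langle m,\iota\rangle=\langle m,g_*\rangle=0$ and $\langle m,g_\theta\rangle=\theta$. Thus (2) would imply

$$|\theta_n|\le\sigma\sqrt{\Big(\frac1{A_1}+\frac1{A_2}\Big)\log\frac{A_1A_2}{\lambda_n^2\delta^2}}.\tag{7}$$

### 6.1 Normalized training

**Proposition 1.** *Let $\lambda_n\equiv1$ and $0<\sigma\le1/100$.*

*(a) For $\delta=1/20$ and any sampling rule, including sampling from the model, (2) fails at $n=1$ with probability one. No universal constant factor on its right-hand side repairs it.*

*(b) For the periodic queries $1,1,1,2,1,1,1,2,\dots$, we have $|\theta_n|>1/10$ for every $n$, while the right-hand side of (7) tends to zero for every $\delta$.*

*Proof.* Since $L_n(g_\theta)\to\infty$ as $|\theta|\to\infty$, a minimizer exists. Using $\partial_\theta g_\theta=(q_\theta(2),-q_\theta(1))$, every minimizer satisfies

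$$A_1\,(y_1-g_\theta(1))=e^\theta A_2\,(y_2-g_\theta(2)).$$

Suppose $|\theta|\le1/10$. The number $-\log2$ lies between $g_\theta(1)$ and $g_\theta(2)$, which differ by $|\theta|$. Both values $y_x-g_\theta(x)$ are therefore within $0.11$ of $\log2$, and so lie in $[0.58,0.81]$. It follows that

$$\max\{A_1/A_2,\ A_2/A_1\}\le e^{0.1}\cdot\frac{0.81}{0.58}<2.$$

Consequently, $|\theta_n|>1/10$ whenever one $A_x$ is at least twice the other.

For (a), $\{A_1,A_2\}=\{1,2\}$. The right-hand side of (7) is $\sigma\sqrt{1.5\log800}<4\sigma\le0.04$, and it tends to zero with $\sigma$.

For (b), $N_1\ge\max\{1,3N_2\}$ gives $A_1\ge2A_2$ at every round. Both counts grow linearly, so the right-hand side of (7) is $O(\sqrt{\log n/n})$. ∎

The example locates the error in OSB's proof. Let $\hat g_n$ be the normalized RKHS minimizer. They use

$$\tfrac12\|g_{\theta_n}-\hat g_n\|_{H_n}^2\le L_n(g_{\theta_n})-L_n(\hat g_n),$$

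but their loss inequality is centered at the *unnormalized* minimizer. In Proposition 1, $\hat g_n$ is the model with parameter $y_1-y_2\in[-0.02,0.02]$. It does not solve (1), so the right-hand side above is negative.

### 6.2 Increasing regularization

**Proposition 2.** *Even with $\hat\theta_n$ in place of $\theta_n$, for each $\delta\in(0,1)$ there are bounded non-decreasing schedules for which the probability of (2) is arbitrarily small.*

*Proof.* Take $\sigma=1$, alternate the queries $1,2,1,2,\dots$, and let $\lambda_n=\min\{n,N\}$. For even $n\le N$, we have $A_1=A_2=3n/2$ and

$$\hat\theta_n=y_1-y_2=\frac{2T_n}{3n},\qquad T_n=\sum_{i\le n}(-1)^{i-1}z_i.$$

Inequality (7) for $\hat\theta_n$ then requires $|T_n|\le\sqrt{3n\log(9/(4\delta^2))}$ for all even $n\le N$. The process $T_n$ is a simple random walk. The law of the iterated logarithm gives $\limsup_n|T_n|/\sqrt{2n\log\log n}=1$ almost surely. The same holds along even $n$, since the steps are bounded. The probability of the required event therefore tends to zero as $N\to\infty$. ∎

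### 6.3 The target

Add $1$ to every label observed at $x=1$, so that $\tilde g_*=(1,0)$. The function in (4) is now $g_\theta$ at $\theta=1$, where

$$\partial_\theta L_*(g_\theta)=\frac{e-1}{e+1}\log(1+e)\ne0.$$

It does not minimize $L_*$ over $\mathcal C$. Identity (4) must therefore be adopted as a definition or a hypothesis.

## 7 Conclusion

The approximation theorem of OSB fails as printed, but its inequality holds for the normalized target once the model has a free offset and the determinant uses a fixed regularization level. The proof needs only first-order convexity and a Gaussian mixture. For the original estimator, it gives an explicit correction term. Like OSB, we assume a globally strongly convex loss and a fixed target. Our counterexamples concern the theorem under its stated assumptions and have no bearing on their experimental findings.

## Appendix A Learning normalized models with strongly convex losses

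### A.1 Main definitions

An adapted sequence $(\varepsilon_i)$ is *conditionally $\sigma^2$-sub-Gaussian* if $\mathbb E[e^{t\varepsilon_i}\mid\mathfrak F_{i-1}]\le e^{t^2\sigma^2/2}$ for all $t\in\mathbb R$.

A differentiable function $F$ is *$\alpha$-strongly convex* if $F(g+h)\ge F(g)+\langle\nabla F(g),h\rangle+\frac\alpha2\|h\|^2$ for all $g,h$. Summing this inequality over the terms of $L_n$ and using $w_i\ge b$ gives

$$L_n(g+h)\ge L_n(g)+\langle\nabla L_n(g),h\rangle+\tfrac12\|h\|_{H_n}^2.\tag{8}$$

Under A1, all functions in $\mathcal H$ are bounded. Since $e^{g_\theta}$ integrates to one, $\mu$ is finite. All integrals over $\mathcal X$ below are therefore finite.

### A.2 Auxiliary results

We use Ville's inequality: a nonnegative supermartingale with $Z_0=1$ satisfies $\mathbb P(\exists n:Z_n>1/\delta)\le\delta$.

**Lemma 2** (Abbasi-Yadkori, 2012). *Let $(\psi_i)$ be predictable vectors in a real Hilbert space, and let $(\varepsilon_i)$ be conditionally $1$-sub-Gaussian. Put $S_n=\sum_{i\le n}\varepsilon_i\psi_i$, $V_n=\sum_{i\le n}\psi_i\otimes\psi_i$ and $G_n=[\langle\psi_i,\psi_j\rangle]_{i,j\le n}$. With probability at least $1-\delta$,*

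$$\|S_n\|^2_{(I+V_n)^{-1}}\le2\log\frac{\det(I+G_n)^{1/2}}\delta\qquad\text{for all }n.$$

*Proof.* Apply Gram–Schmidt to $\psi_1,\psi_2,\dots$ to obtain $e_1,e_2,\dots$, setting $e_i=0$ if $\psi_i$ lies in the span of its predecessors. The coordinate sequence $u_i=(\langle\psi_i,e_j\rangle)_{j\ge1}$ vanishes beyond position $i$. It is a Borel function of $G_i$, hence predictable.

Replacing each $\psi_i$ by $u_i$ preserves inner products and so changes neither side of the claim. We may thus regard $S_n$ as a vector in $\mathbb R^n$ and $V_n$ as an $n\times n$ matrix, with $\det(I+V_n)=\det(I+G_n)$.

For each fixed real sequence $\gamma$, sub-Gaussianity makes

$$Z_n(\gamma)=\exp\sum_{i\le n}\Big(\varepsilon_i\,\gamma\cdot u_i-\tfrac12(\gamma\cdot u_i)^2\Big)$$

a nonnegative supermartingale starting at $1$. By Tonelli's theorem, so is its average $Z_n$ over independent standard normal coordinates of $\gamma$. Only the first $n$ coordinates occur at time $n$. Completing the square gives

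$$Z_n=\int_{\mathbb R^n}e^{\gamma\cdot S_n-\frac12\gamma^\top(I+V_n)\gamma}\frac{d\gamma}{(2\pi)^{n/2}}=\frac{\exp\big(\frac12\|S_n\|^2_{(I+V_n)^{-1}}\big)}{\det(I+G_n)^{1/2}}.$$

Ville's inequality finishes the proof. ∎

### A.3 Main results

**Proof of Lemma 1.** Fix $c\in\mathbb R$ and put $h=g_\theta+c\iota-\tilde g_*$. Apply (8) in both directions between $\tilde g_*$ and $g_\theta+c\iota$, and add:

$$\|h\|_{H_n}^2\le\langle\nabla L_n(g_\theta+c\iota)-\nabla L_n(\tilde g_*),\,h\rangle.$$

By Cauchy–Schwarz,

$$\|h\|_{H_n}\le\|\nabla L_n(\tilde g_*)\|_{H_n^{-1}}+\|\nabla L_n(g_\theta+c\iota)\|_{H_n^{-1}}.\tag{9}$$

By (4), $g_\theta-g_*=h-a\iota$ for some real $a$. Convexity of the exponential gives, pointwise,

$$q_*\,(h-a)\le q_\theta-q_*\le q_\theta\,(h-a).$$

The middle term integrates to zero, so $\mathbb E_{q_*}h\le a\le\mathbb E_{q_\theta}h$. Hence

$$|\langle m,g_*-g_\theta\rangle|\le|\langle m,h\rangle|+|\langle m,\iota\rangle|\,\big(\mathbb E_{q_*}|h|+\mathbb E_{q_\theta}|h|\big)\le\|h\|_{H_n}W_n(m,q_\theta).$$

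The last step applies Cauchy–Schwarz to $\langle m,h\rangle$ and to $h(x)=\langle\phi(x),h\rangle$. Insert (9) and take the infimum over $c$. ∎

**Proof of Theorem 1.** Apply Lemma 2 to $\psi_i=\sqrt{\kappa/\lambda}\,m_i$ and $\varepsilon_i=w_i\xi_i/(\sigma\bar b)$. The latter is conditionally $1$-sub-Gaussian because $w_i\in(0,\bar b]$ is predictable. With this notation,

$$\nabla L_n(\tilde g_*)=\nabla R_n(\tilde g_*)+\sigma\bar b\sqrt{\lambda/\kappa}\;S_n.$$

We have $H_n\succeq\lambda_nI$, and $H_n\succeq\lambda(I+V_n)$ whenever $\lambda_n\ge\lambda$. With probability at least $1-\delta$, all such $n$ therefore satisfy

$$\|\nabla L_n(\tilde g_*)\|_{H_n^{-1}}\le\frac{\|\nabla R_n(\tilde g_*)\|}{\sqrt{\lambda_n}}+\frac{\sigma\bar b}{\sqrt\kappa}\|S_n\|_{(I+V_n)^{-1}}\le\beta_n(\delta;\lambda).\tag{10}$$

Lemma 1 now gives (5).

Every element of $\mathcal H$ is an element of $\mathcal C$ plus a constant. Under A5, the functions $g_\theta+c\iota$ are thus dense in $\mathcal H$. By continuity, $g_{\hat\theta_n}+\hat c_n\iota$ minimizes $L_n$ over all of $\mathcal H$. The gradient vanishes there, so $r_n(\hat\theta_n)=0$, which gives (6). ∎

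**Proof of Corollary 1.** Work on the event (10) with $\lambda=\lambda_1$, and write $g=g_{\theta_n}$ and $q=e^g$. By A5 and continuity, $g$ minimizes $L_n$ over $\mathcal C$.

(a) For $h\in\mathcal H$, the curve $t\mapsto g+th-(\log\int e^{g+th}d\mu)\iota$ lies in $\mathcal C$. At $t=0$ it passes through $g$ with derivative $h-(\mathbb E_qh)\iota$. Stationarity gives $\langle\nabla L_n(g),h\rangle=\nu_n\mathbb E_qh$. Since $|\mathbb E_qh|\le v_n(q)\|h\|_{H_n}$, we obtain

$$r_n(\theta_n)\le\|\nabla L_n(g)\|_{H_n^{-1}}\le|\nu_n|\,v_n(q).$$

Now apply (5).

(b) Here $g_*=\tilde g_*\in\mathcal C$. For $h=g-g_*$, inequalities (8) and (10) give

$$0\ge L_n(g)-L_n(g_*)\ge-\beta_n(\delta;\lambda_1)\|h\|_{H_n}+\tfrac12\|h\|_{H_n}^2.$$

Thus $\|h\|_{H_n}\le2\beta_n(\delta;\lambda_1)$, and Cauchy–Schwarz gives the claim. ∎
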